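\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\lo}{\mathsf{lo}}
\newcommand{\hi}{\mathsf{hi}}
\newcommand{\rest}{\mathrm{rest}}
\newcommand{\bi}{\leftrightarrow}

\title{Recoverability of causal effects from a selection-biased sample is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal effect is recoverable from selection bias if it is determined by the causal diagram and the distribution of the selected units. We show that no algorithm can decide from the diagram whether an effect is recoverable. The result holds in the basic setting: there is one selection indicator, every observed variable is recorded on every selected unit, the distributions are strictly positive, and no variable has a prescribed number of values. For models with finite state spaces the problem is $\Pi^0_1$-complete, so no effective and sound extension of the do-calculus is complete for it. The proof has two steps. First, we construct diagrams in which any two models with the same selected distribution must solve a prescribed system of equations between conditional expectations. Second, we show that such systems simulate Turing machines, even with positive distributions on finite sets. The same conclusions hold for recovery with external unbiased data and for identification of effects in the selected sub-population.
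\end{abstract}

\noindent{\em MSC:} 62D20 \ 62H22 \ 03D35\\
\noindent{\em Some key words}: Causal identification; Do-calculus; Hidden confounding; Selection bias; Undecidability.

\section{Introduction}\label{intro}

Many data sets contain only the units that passed through a selection mechanism. Case-control studies, hospital records and volunteer surveys are familiar examples. Let $V$ be the observed variables, and let $S=1$ indicate that a unit enters the sample. However large the sample is, it reveals only
\[
P(v\mid S=1)=\frac{P(v)\,P(S=1\mid v)}{P(S=1)}.
\]
The quantity of interest is usually a feature of the whole population, such as the effect $P(y\mid\doo(x))$ of treatments $X$ on an outcome $Y$. The effect is called recoverable in a causal diagram if any two models of the diagram that agree on $P(v\mid S=1)$ also agree on the effect. Recoverability is necessary for the existence of an estimator that is consistent throughout the model.

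Without selection, the corresponding question has a complete answer. Building on the factorization of \cite{tian}, \cite{huang} and \cite{shpitser} showed that identifiability can be decided in polynomial time, and that every identifiable effect can be derived by the do-calculus of \cite{pearl}.

A considerable literature seeks a similar answer under selection. \cite{btp} characterized the recoverable conditional distributions and gave sufficient conditions when unbiased data on some of the variables are available. \cite{bt} characterized the recoverable effects in the absence of hidden confounders, and proposed the algorithm RC for general diagrams. \cite{ctb} stated that RC is complete and extended it to external data. \cite{abouei} gave a sound algorithm for effects within the selected sub-population and left its completeness open. \cite{tikka} developed a search over the do-calculus that applies to all these problems. In related settings, \cite{ed} obtained generic recovery from marginal independences, and \cite{chen} treated identification when only an ancestral graph is given. Recently \cite{kivva} showed that the do-calculus is incomplete for a general formulation of the identification problem.

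We prove that none of the three selection problems, with biased data alone, with external data, or within the sub-population, admits a sound and complete algorithm of any running time. For finite models we also determine their exact degree of unsolvability. Under the two-model definition above, the result is incompatible with the completeness statement of \cite{ctb}, although the soundness of RC is unaffected. We therefore begin with a diagram on seven variables in which the disagreement can be checked by hand. We know of no earlier published undecidability result for these three problems.

The closest negative results concern the implication problem for conditional independence, which \cite{li} and \cite{kuhne} proved undecidable. Those proofs impose arbitrary lists of independences and rely on functional dependence between variables. Here the constraints must come from a single diagram, and positivity rules out functional dependence. Our counterexample models use hidden parity variables in the manner of \cite{shpitser} and \cite{evans}. The last step adapts three classical ideas: the encoding of a deterministic machine by equations \cite{post}, the use of two commuting free structures \cite{mihailova}, and the treatment of finite structures through inseparable sets \cite{gurevich}.

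Section \ref{method} introduces the model, explains the main idea and defines the diagrams and the equations. Section \ref{thresu} states the results, and Section \ref{conclu} discusses their scope. The proofs are given in the Appendix.

\section{Method}\label{method}

\subsection{Model specification and recoverability}

A diagram is an acyclic directed mixed graph on $V\cup\{S\}$ in which $S$ has no children. A model attaches an independent hidden variable to each bidirected edge. It also attaches to each vertex a conditional law given the parents of that vertex and the hidden variables on its edges. The variable $S$ is binary. A model is \emph{countable} if every variable in $V$ takes at most countably many values. It is \emph{finite} if all its variables, including the hidden ones, take finitely many values.

Two models, with laws $P$ and $P'$, are \emph{indistinguishable} if they have the same state spaces for $V$ and
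\[
P(v\mid S=1)=P'(v\mid S=1)>0\quad\text{for all }v.
\]
They form a \emph{counterexample} if, in addition, $P(y\mid\doo(x))\neq P'(y\mid\doo(x))$ for some $x$ and $y$. The effect is \emph{recoverable} over a class of models if the class contains no counterexample. In all our diagrams $S$ has no bidirected edge. Indistinguishable models then satisfy $P'(v)=wP(v)>0$, where $w$ is a function of the parents of $S$.

For $B\subseteq V$, let $Q[B]$ be the product of the conditional laws of the vertices in $B$, averaged over the hidden variables. This is the law of $B$ under intervention on $V\setminus B$. It is positive and depends only on the values of $B$ and its parents. We write $Q'[B]$ for the same quantity in the second model. The following standard rules \cite{tian} are immediate from the definition.
\begin{itemize}
\item[(Q1)] If $W\in B$ has no child in $B$, then summing $Q[B]$ over the values of $W$ gives $Q[B\setminus\{W\}]$.
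\item[(Q2)] If no bidirected edge joins the disjoint sets $B_1$ and $B_2$, then $Q[B_1\cup B_2]=Q[B_1]Q[B_2]$.
\end{itemize}
Call $B$ ancestral if it contains the parents of all its vertices. By (Q1), indistinguishable models satisfy
\begin{equation}\label{anc}
Q'[B]=wQ[B]\quad\text{for every ancestral $B$ that contains the parents of $S$.}
\end{equation}

\subsection{Comparing two models}

The main idea can be seen in the diagram with the edges
\[
Y\bi A_i\bi D_i\bi M_i,\qquad A_{3-i}\to M_i\to Y,\qquad D_i\to S\qquad(i=1,2).
\]
Every vertex is an ancestor of $Y$ or $S$, and the bidirected edges connect all of $V$. The algorithm RC proceeds by removing bidirected components that contain no ancestor of $S$, so it fails on $P(y\mid\doo(m_1,m_2))=Q[Y]$.

This effect is nevertheless recoverable. Take two indistinguishable models. Since $D_1$ and $D_2$ are independent in both, $w=w_1w_2$ with $w_i=Q'[D_i]/Q[D_i]$. The conditional law $P(m_i\mid d_1,d_2,a_{3-i})=Q[D_i,M_i]/Q[D_i]$ is the same in both models, so $Q'[D_i,M_i]=w_iQ[D_i,M_i]$. Now consider
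\begin{equation}\label{half}
\sum_{a,d}\frac{P(v)\,w_1}{Q'[M_1]\,Q[M_2]}=\sum_{a,d}\frac{P'(v)\,w_2^{-1}}{Q'[M_1]\,Q[M_2]}.
\end{equation}
On the left, sum over $d_2$, after which $Q[M_2]$ splits off and cancels. Next sum over $a_1$, after which $Q[D_1,M_1]$ splits off. The sum over $d_1$ cancels $Q'[M_1]$, and the sum over $a_2$ leaves $Q[Y]$. The symmetric calculation on the right gives $Q'[Y]$.

Expression (\ref{half}) is a hybrid, which takes one part from each model. With more parts, a hybrid is indexed by a string of bits, and the diagram determines when a bit can be flipped without changing the value. We use these flips as the finite control of a machine. Its memory is supplied by four further variables.

\subsection{Diagram construction}\label{diagram}

A \emph{guard system} has a finite set $\mathcal B$ of bits. Four of them, named $1,2,3,4$, are \emph{register} bits, and the others are \emph{ordinary}. For each $i\in\mathcal B$, and for two extra indices $i=0$ and $i=*$, it specifies a guard $N(i)\subseteq\mathcal B\setminus\{i\}$. Register bits may occur only in the guards of ordinary bits.

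The diagram of the guard system has the following edges and their endpoints:
\begin{align*}
&Y\bi A_0\bi A_*;\\
&D_i\bi M_i,\quad D_i\to S,\quad M_i\to Y &&\text{for every bit $i$};\\
&A_0\bi A_i\bi D_i &&\text{for every ordinary bit $i$};\\
&A_*\bi Z_s\bi L_s\bi D_s,\quad Z_s\to S,\quad L_s\to Y&&\text{for every register bit $s$};\\
&Z_1\bi Z_2,\quad Z_3\bi Z_4;\\
&A_i\to M_j &&\text{for $j\in N(i)$, with $i$ ordinary, $0$ or $*$};\\
&Z_s\to M_j&&\text{for $j\in N(s)$, with $s$ a register bit}.
\end{align*}
We write $A$, $D$, $L$, $M$ and $Z$ for the corresponding sets of vertices. The treatments are $X=M\cup L$. They are exactly the parents of $Y$, so the effect is $P(y\mid\doo(x))=Q[Y]$.

\subsection{Equations between conditional expectations}

An \emph{environment} is a pair $(\mu^0,\mu^1)$ of strictly positive laws for $z=(z_1,z_2,z_3,z_4)$ on a product of four countable sets, such that $(z_1,z_2)$ is independent of $(z_3,z_4)$ under each law. It is finite if the four sets are finite. Let $\E_s^b$ be the operator that averages over $z_s$ under its conditional law in $\mu^b$ given the other coordinates. The operators with $s\leqslant2$ commute with those with $s\geqslant3$.

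A \emph{system} has a finite set $\Gamma$, two distinct elements $q_0,q_1\in\Gamma$, an unknown function $f_q(z)$ for each $q\in\Gamma$, and finitely many equations of the form
\begin{equation}\label{eq}
f_q=\E_s^bf_{q'},\qquad q\neq q'.
\end{equation}

\section{Theoretical results}\label{thresu}

The first theorem shows that any system can be imposed on the counterexamples of a diagram. All the statements of this section are proved in the Appendix.

\begin{thm}\label{thm1}
From any system one can compute a guard system whose diagram has the following properties.

i) Let two countable models be indistinguishable, and fix $x$. There are an environment and a function $\kappa(z)\in[0,\infty]$ such that, for every $y$, the system has a solution in $[0,\infty]$-valued functions with
\[
f_{q_0}=P(y\mid\doo(x)),\qquad f_{q_1}=P'(y\mid\doo(x))\,\kappa.
\]

ii) If the system has a real solution with $f_{q_0}=0$ and $f_{q_1}=1$ in some finite environment, then the diagram has a finite counterexample.
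\end{thm}

Our main result concerns deterministic Turing machines that start on a blank tape and may accept, reject or run forever.

\begin{thm}\label{thm2}
From any machine one can compute a diagram and an effect $P(y\mid\doo(x))$ such that i) if the machine accepts, the effect is recoverable over the countable models, and ii) if the machine rejects, there is a finite counterexample.

Consequently, recoverability is undecidable over any class of countable models that contains all the finite models. Over the finite models it is $\Pi_1^0$-complete.
\end{thm}

\noindent The diagrams are shallow, since no directed path has more than two edges. In the counterexamples every observed variable other than $Z_1,\ldots,Z_4$ is binary. The effect is always identifiable from unbiased data, because (Q1) and (Q2) give
\[
Q[Y]=\sum_{a,d,z}\frac{P(v)}{P(\ell)\prod_iP(m_i\mid\text{parents of }M_i)}.
\]
Thus the difficulty is caused by the selection.

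\begin{cor}\label{cor1}
i) Over the finite models, every sound and recursively enumerable proof system fails to certify some recoverable effect. Moreover, no computable function of the diagram bounds the state spaces needed for a finite counterexample.

ii) Theorem \ref{thm2} also holds for the sub-population effect $P(y\mid\doo(x),S=1)$.

iii) Theorem \ref{thm2} also holds when the data include $P(S=1)$ and the unbiased law of a specified set of variables that contains all the treatments.
\end{cor}

\section{Concluding remarks}\label{conclu}

We have shown that a causal diagram with a single selection indicator can encode an arbitrary computation in the question of recoverability. No computable graphical criterion characterizes the recoverable effects, and adding finitely many effective rules to the do-calculus cannot make it complete over the finite models.

The construction uses hidden confounding, state spaces of unbounded size, and the requirement that the effect be determined at every positive distribution. If the sizes of all state spaces are prescribed, the question is decidable by \cite{tarski}. Our result does not address recovery at generic distributions or recovery by a formula of a specified type. It would be useful to find natural classes of confounded diagrams on which exact recoverability is decidable.

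\appendix
\section{Appendix}

\subsection{Two lemmas on guard systems}

A \emph{state} is a vector $\omega\in\{0,1\}^{\mathcal B}$, and $\omega^i$ is $\omega$ with bit $i$ flipped. We write $N(i)\equiv b$ when all the bits of $N(i)$ equal $b$ in $\omega$. The flip of an ordinary bit $i$ is \emph{permitted} if $N(i)\equiv0$ or $N(i)\equiv1$. Since $i\notin N(i)$, the reverse of a permitted flip is permitted.

\begin{lem}\label{lm1}
Fix two indistinguishable countable models of the diagram of a guard system, and fix $x=(m,\ell)$. There is an environment such that, for each $y$, some function $H(\omega,z)\in[0,\infty]$ has the following properties.
\begin{itemize}
\item[(H1)] $H(\mathbf 0,\cdot)=Q[Y]$. If $N(0)\equiv1$, then $H(\omega,\cdot)/Q'[Y]$ does not depend on $y$.
\item[(H2)] Permitted flips of ordinary bits leave $H(\omega,\cdot)$ unchanged.
\item[(H3)] If $s$ is a register bit, $\omega_s=0$ and $N(s)\equiv b$, then $\E_s^bH(\omega^s,\cdot)=c_{s,b}\,\E_s^bH(\omega,\cdot)$. The constant $c_{s,b}\in(0,\infty)$ does not depend on $\omega$.
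\item[(H4)] If all register bits are $0$, $N(*)\equiv0$ and $N(s)\equiv0$, then $H(\omega,z)$ does not depend on $z_s$.
\end{itemize}
\end{lem}

\noindent{\it Proof:} All the summands below are non-negative, so the order of summation is immaterial. Applying (\ref{anc}) and (Q2) to $D\cup Z$ gives
\[
w=w_Z\prod_{i\in\mathcal B}w_i,\qquad w_i=\frac{Q'[D_i]}{Q[D_i]},\qquad w_Z=\frac{Q'[Z]}{Q[Z]}.
\]
Let $\nu(z)$ be $Q[Z\cup L]$ at the fixed value $\ell$. By (Q2), both $\nu$ and $w_Z$ factor over the two pairs of coordinates. Also $\nu\leqslant Q[Z]$ and $w_Z\nu\leqslant Q'[Z]$. Hence $\mu^0\propto\nu$ and $\mu^1\propto w_Z\nu$ define an environment.

We first establish two identities. For an ordinary bit $i$, apply (\ref{anc}) to $D\cup Z\cup(A\setminus\{A_i\})$, with and without $M_i$, and take the ratio. By (Q2), $Q[D_i,M_i]/Q[D_i]$ is the same in the two models. Therefore
\begin{equation}\label{ord}
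\sum_{d_i}w_iQ[D_i,M_i]=Q'[M_i].
\end{equation}
For a register bit $s$, apply (\ref{anc}) to $D\cup Z\cup(A\setminus\{A_0,A_*\})$, with and without $\{L_s,M_s\}$. Both sets are ancestral, because $s$ occurs only in the guards of ordinary bits. With $C=Z\cup\{L_s,D_s,M_s\}$, the ratio shows that $Q'[C]=w_Zw_sQ[C]$. Divide by $w_Z$, sum over $d_s$, and then sum over $z$. This gives
\begin{equation}\label{reg}
\sum_{d_s}w_sQ[L_s,D_s,M_s]=c_{s,0}\,Q'[M_s],\qquad c_{s,0}=\sum_z\frac{Q'[Z\cup\{L_s\}]}{w_Z}\in(0,1].
\end{equation}

For a state $\omega$, let $J$ be the set of its bits equal to $1$, and define $H$ by
\[
\nu(z)H(\omega,z)=\sum_{a,d}P(v)\prod_{j\in J}\frac{w_j}{Q'[M_j]}\prod_{j\notin J}\frac1{Q[M_j]}.
\]
Since $P'=wP$, multiplying the right side by $w_Z$ gives the same expression with the two models exchanged and $J$ replaced by its complement. We call this the symmetry. For $j\notin J$, summing over $d_j$ makes $Q[M_j]$ split off and cancel. With $V_J=V\setminus\{D_j,M_j:j\notin J\}$, we obtain
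\begin{equation}\label{red}
\nu(z)H(\omega,z)=\sum_{a,d_J}Q[V_J]\prod_{j\in J}\frac{w_j}{Q'[M_j]}.
\end{equation}
If $N(i)\cap J=\emptyset$, then $A_i$ has no child in $V_J$ and $a_i$ does not occur in the weights. Summing over $a_i$ therefore just deletes $A_i$ from $V_J$. The same holds for $Z_s$ when $N(s)\cap J=\emptyset$.

For (H1), take $J=\emptyset$ and delete all of $A$. This leaves $Q[Y]\nu$. If $N(0)\equiv1$, use the symmetry and delete $A_0$. Then $Q'[Y]$ splits off, and no other factor involves $y$.

For (H2), by the symmetry we may assume that $i\notin J$ and $N(i)\cap J=\emptyset$. Delete $A_i$ in (\ref{red}), both for $J$ and for $J\cup\{i\}$. By (Q2), the second expression differs from the first only by the factor $\sum_{d_i}w_iQ[D_i,M_i]/Q'[M_i]$, which is $1$ by (\ref{ord}).

For (H3) with $b=0$, sum (\ref{red}) over $z_s$, both for $J$ and for $J\cup\{s\}$. This deletes $Z_s$, so $\{L_s,D_s,M_s\}$ splits off in the second expression and $\{L_s\}$ splits off in the first. By (\ref{reg}), the two sums differ by the constant factor $c_{s,0}/Q[L_s]$. We absorb $Q[L_s]$, which depends only on the fixed value $\ell_s$, into $c_{s,0}$. Dividing by $\sum_{z_s}\nu$ gives the claim. For $b=1$, the symmetry gives the same relation between the sums $\sum_{z_s}w_Z\nu H$, with another positive constant.

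For (H4), delete $A_*$. No $D_s$ with $s$ a register bit belongs to $V_J$, so $Q[Z\cup L]=\nu$ splits off. The remaining factors do not involve $z_s$, because $Z_s$ has no child in $V_J$. \qed

\medskip
The next lemma goes in the other direction and turns a function on states into a counterexample.

\begin{lem}\label{lm2}
Fix a guard system and a finite environment in which each coordinate takes at least two values. Suppose that a real function $F(\omega,z)$ has the following properties, for $b=0,1$ and every register bit $s$.
\begin{itemize}
\item[(F1)] If $N(0)\equiv b$, then $F(\omega,\cdot)=b$.
\item[(F2)] Permitted flips of ordinary bits leave $F(\omega,\cdot)$ unchanged.
\item[(F3)] If $N(s)\equiv b$, then $\E_s^bF(\omega^s,\cdot)=\E_s^bF(\omega,\cdot)$.
\item[(F4)] If $N(*)\equiv b$, then $F(\omega^s,\cdot)=F(\omega,\cdot)$. If also $N(s)\equiv b$, then $F(\omega,z)$ does not depend on $z_s$.
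\end{itemize}
Then the diagram has a finite counterexample. Its two models also agree on $P(S=1)$ and on the law of $A\cup M\cup L$.
\end{lem}

\noindent{\it Proof:} All the observed variables outside $Z$ take the values $\pm1$. Let $p^b$ be the law on $\{\pm1\}$ with mean $b-1/2$. Let $\bar F(d,z)$ be the multilinear extension of $F(\cdot,z)$, evaluated at $\omega_i=d_i+1/2$. For small $\epsilon>0$ we construct two finite models, indexed by $b$, with
\begin{equation}\label{target}
P^b(v)=2^{-k}\mu^b(z)\prod_ip^b(d_i)\,\{1+\epsilon y\bar F(d,z)\},\qquad Q^b[Y]=\frac{1+\epsilon by}2,
\end{equation}
where $k=|A\cup M\cup L|+1$. In model $b$, select a unit with probability $\mu^{1-b}(z)\prod_ip^{1-b}(d_i)$. Then $P^0(v,S=1)=P^1(v,S=1)$, and $A\cup M\cup L$ is uniform in both models. It thus suffices to realize (\ref{target}). Fix $b$ and write $\mu=\mu^b$.

\smallskip
\emph{Step 1: expansion of $\bar F$.} Let $\omega[J]$ be the state that differs from the constant state $b$ exactly on $J$. Put $\chi(d_i)=1/2+(-1)^bd_i$, which has mean zero under $p^b$. Then
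\[
\bar F(d,z)=\sum_{I\subseteq\mathcal B}F_I(z)\prod_{i\in I}\chi(d_i),\qquad F_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}F(\omega[J],\cdot),
\]
and $F_\emptyset=b$. Say that $I$ \emph{reads} $s$ if $I$ meets $N(s)$. Suppose that $I\neq\emptyset$ and $F_I\neq0$. Apply (F1)--(F4) to the states $\omega[J]$ with $J\subseteq I$, pairing $J$ with $J\cup\{i\}$ for the statements about a bit $i\in I$. We find that
\begin{itemize}
\item[(a)] $I$ meets $N(0)$, and it meets $N(i)$ for every ordinary $i\in I$;
\item[(b)] $\sum_{z_s}\mu F_I=0$ for every register bit $s\in I$ that $I$ does not read;
\item[(c)] if $I$ misses $N(*)$, then $I$ contains no register bit, and $F_I$ depends only on the coordinates that $I$ reads.
\end{itemize}

\emph{Step 2: decomposition of $\mu F_I$.} For such an $I$, we claim that $\mu F_I$ is a linear combination of functions
\begin{equation}\label{atom}
\mu(z_{C^c})\prod_{s\in C}\psi_s(z_s)\prod_{s\text{ read by }I}h_s(z_s).
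\end{equation}
Here $\mu(z_{C^c})$ is a marginal law, each $\psi_s$ sums to zero, and each $h_s$ is arbitrary. The set $C\subseteq\{1,2,3,4\}$ contains the register bits of $I$, and it is empty if $I$ misses $N(*)$.

If $I$ misses $N(*)$, the claim is (c). Otherwise, the span of (\ref{atom}) is the tensor product of the corresponding spans for the two pairs, so it suffices to consider the pair $\{1,2\}$ with $(z_3,z_4)$ fixed. If $I$ misses this pair, the span contains $\mu(z_1,z_2)$, $\psi_1\mu(z_2)$, $\mu(z_1)\psi_2$ and $\psi_1\psi_2$, and hence every function. If $I$ meets the pair, the available functions are products of one factor for each coordinate. For $s\notin I$ the factor can be $\mu(z_s)$ or any zero-sum function, and these span all functions. For $s\in I$ that is read, the factor $\psi_sh_s$ is arbitrary, because $\psi_s$ can be chosen nowhere zero. For $s\in I$ that is not read, the factor is any zero-sum function. By (b), the claim follows.

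\smallskip
\emph{Step 3: the mechanisms.} We start from a base model. In it $D_i$ has law $p^b$, the other binary variables are uniform, and all are independent. The variables $Z_1$ and $Z_2$ are independent noisy copies of the two coordinates of a hidden variable on the edge $Z_1\bi Z_2$, each replaced by a uniform value with a small probability. This channel is invertible and close to the identity. Since $\mu$ is positive, some law of the hidden variable produces $\mu(z_1,z_2)$. We do the same for $Z_3$ and $Z_4$. Every base mechanism $p_W$ is strictly positive.

A \emph{frame} $t$ consists of a tree of bidirected edges containing $Y$ and a function $\psi_{W,t}$ for each vertex $W$ of the tree. This function depends on $W$ and its parents, and it sums to zero over $W$. Given finitely many frames, put an independent uniform hidden sign $U_{e,t}$ on each edge $e$ of each frame $t$, and give $W$ the mechanism
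\[
p_W+\sum_{t\ni W}\eta_{W,t}\,\psi_{W,t}\prod_{e\in t,\ e\ni W}U_{e,t}.
\]
Here $\eta_{W,t}=\eta$ for $W\neq Y$, and $\eta_{Y,t}=\epsilon\eta^{1-|t|}$, where $|t|$ is the number of vertices. These are positive conditional laws if we take first $\eta$ and then $\epsilon$ small enough.

Expand the product of the mechanisms and average over the signs. A term survives only if, for every $t$, the two ends of each edge of $t$ either both use $t$ or both do not. So each frame is used by all its vertices or by none. All frames contain $Y$, so at most one is used. The observed law is therefore the base law plus
\begin{equation}\label{frames}
\epsilon\sum_t\prod_{W\in t}\psi_{W,t}\times(\text{base law of the vertices outside }t).
\end{equation}

For $I=\emptyset$ take the frame $\{Y\}$ with $\psi_Y=by/2$. For every other $I$ with $F_I\neq0$, take one frame for each term (\ref{atom}) of $\mu F_I$. Its vertices are $Y$ and $A_0$; $D_i$ and $M_i$ for $i\in I$; $A_i$ for ordinary $i\in I$; $L_s$ for register bits $s\in I$; $Z_s$ for $s\in C$; and $A_*$ if $I$ meets $N(*)$. This set is connected by bidirected edges, and we use any spanning tree.

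By (a), each vertex $A_i$ of the frame has a child $M_j$ with $j\in I$. So does each $Z_s$ that $I$ reads. Assign each of them to one such child, and put
\begin{gather*}
\psi_{A_i}=a_i/2,\qquad\psi_{L_s}=\ell_s/2,\qquad\psi_{D_i}=p^b(d_i)\chi(d_i),\qquad\psi_{Z_s}=\psi_s,\\
\psi_{M_j}=\frac{m_j}2\prod_{A_i\text{ assigned to }M_j}a_i\prod_{Z_s\text{ assigned to }M_j}h_s(z_s),\qquad
\psi_Y=\frac{cy}2\prod_{i\in I}m_i\prod_{s\in I\cap\{1,\ldots,4\}}\ell_s,
\end{gather*}
where $c$ is the coefficient of the term. In the product, each of the signs $a_i$, $m_i$ and $\ell_s$ of the frame occurs twice and cancels. The frames belonging to $I$ thus contribute $2^{-k}\epsilon y\,\mu F_I\prod_ip^b(d_i)\prod_{i\in I}\chi(d_i)$ to (\ref{frames}). This proves the first equality in (\ref{target}). Averaging the mechanism of $Y$ alone removes every frame that has an edge, which proves the second. \qed

\subsection{Proof of theorems and corollary}

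\noindent{\it Proof of Theorem \ref{thm1}:} We first define the guard system. Its \emph{data bits} are the four register bits, a bit $r_q$ for each $q\in\Gamma$, and the \emph{flags} $\lo_1,\ldots,\lo_4,\hi_1,\ldots,\hi_4,\hi_*$. We write an assignment to the data bits as $(R,\pi,K)$. Here $R=\{q:r_q=1\}$, $\pi$ is the setting of the flags, and $K$ is the set of register bits equal to $1$. We name the following settings:
\begin{itemize}
\item $\rest$, in which every $\lo$ flag is $0$ and every $\hi$ flag is $1$;
\item $(s,b)$, which is $\rest$ except that $\lo_s=\hi_s=b$;
\item $*$, which is $\rest$ except that $\hi_*=0$;
\item $(*,s)$, which is $\rest$ except that $\hi_*=\hi_s=0$.
\end{itemize}
For each equation $f_q=\E_s^bf_{q'}$, the pairs joined by $\sim$ below are called \emph{moves}:
\begin{align}
&(\{q\},\rest,\emptyset)\sim(\{q\},*,\emptyset)\sim(\{q\},(*,s),\emptyset),\label{mv1}\\
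&(\{p\},\rest,\emptyset)\sim(\{p\},(s,b),\emptyset)\quad\text{for }p\in\{q,q'\},\label{mv2}\\
&(\{q\},(s,b),\{s\})\sim(\{q,q'\},(s,b),\{s\})\sim(\{q'\},(s,b),\{s\}).\label{mv3}
\end{align}
A move $\tau$ changes a single data bit $c(\tau)$, which is not a register bit. Let $\mathrm{Zero}(\tau)$ and $\mathrm{One}(\tau)$ be the sets of the other data bits that equal $0$ and $1$ at its two ends.

The remaining bits are $\lo_0$, $\hi_0$ and three bits $\alpha_\tau,\beta_\tau,\gamma_\tau$ for each move. Order the moves. Let $\gamma_\tau^-$ be the $\gamma$ bit of the preceding move that changes $c(\tau)$. For a non-register data bit $c$, let $\gamma^c$ be the $\gamma$ bit of the last move that changes $c$. In both definitions, use $\hi_0$ if there is no such move. The guards are
\begin{gather*}
N(0)=\{\lo_0,\hi_0\},\qquad N(*)=\{\lo_0,\hi_*\},\qquad N(s)=\{\lo_s,\hi_s\},\\
N(c)=\{\lo_0,\gamma^c\},\qquad N(\gamma_\tau)=\{\gamma_\tau^-,\beta_\tau\},\\
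N(\alpha_\tau)=\{\lo_0,\beta_\tau\}\cup\{\alpha_{\tau'}:\tau'\neq\tau\}\cup\mathrm{Zero}(\tau),\\
N(\beta_\tau)=\{\hi_0,\alpha_\tau\}\cup\{\gamma_{\tau'}:c(\tau')=c(\tau)\}\cup\mathrm{One}(\tau),\\
N(\hi_0)=\{\lo_0\}\cup\{\text{all $\alpha$ and $\beta$ bits}\}\cup\{r_q:q\neq q_0\},\\
N(\lo_0)=\{\hi_0,r_{q_1}\}\cup\{\text{all $\gamma$ bits}\}.
\end{gather*}
This is a guard system. A state is \emph{working} if $\lo_0=0$ and $\hi_0=1$. A working state is \emph{idle} if all $\alpha$ and $\beta$ bits are $0$ and all $\gamma$ bits are $1$. We identify an idle state with its data.

\medskip
\emph{Part i).} Every move $\tau$ can be carried out between idle states by permitted flips. Raise $\alpha_\tau$ and then $\beta_\tau$. Lower $\gamma_\tau$ and then, in order, the later $\gamma$ bits of $c(\tau)$. Flip $c(\tau)$, and undo the other flips in reverse order. By (H2), the function $H$ of Lemma \ref{lm1} is the same at the two ends of each move.

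Let $f_q$ be the value of $H$ at $(\{q\},\rest,\emptyset)$, and consider an equation $f_q=\E_s^bf_{q'}$ of the system. By (\ref{mv1}) and (H4), $f_q$ does not depend on $z_s$. By (\ref{mv2}), (H3) and (\ref{mv3}), $c_{s,b}\E_s^bf_q=c_{s,b}\E_s^bf_{q'}$. Hence the equation holds.

From the state $\mathbf0$, permitted flips raise $r_{q_0}$ and the $\hi$ flags, then the $\gamma$ bits from last to first, and then $\hi_0$. This reaches $(\{q_0\},\rest,\emptyset)$, so $f_{q_0}=Q[Y]$ by (H1). At $(\{q_1\},\rest,\emptyset)$ the flip of $\lo_0$ is permitted, and it produces $N(0)\equiv1$. By (H1), $f_{q_1}=Q'[Y]\kappa$, where $\kappa$ does not depend on $y$.

\medskip
\emph{Part ii).} Replace each $z_s$ by two copies, and replace $\mu^b$ by $\mu^b\otimes\mu^{1-b}$. The given solution, evaluated on the first copy, still solves the system. Evaluated on the second copy, it solves the system for the exchanged environment $(\mu^1,\mu^0)$. By attaching independent fair coins we may assume that each coordinate has at least two values. We construct a function $F$ for Lemma \ref{lm2}.

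Order $\Gamma$ with $q_1$ last. Put $f_R=f_{\max R}$ for $R\neq\emptyset$, and $f_\emptyset=0$. Define
\[
g(R,\pi,K)=\begin{cases}
f_R&\text{if $\pi=\rest$, or $\pi=*$, or $\pi=(s,b)$ with $s\notin K$},\\
\E_s^bf_R&\text{if $\pi=(s,b)$ with $s\in K$},\\
\E_s^0f_R&\text{if $\pi=(*,s)$},\\
\mathbf 1\{q_1\in R\}&\text{for every other setting $\pi$}.
\end{cases}
\]
Since $(f_q)$ solves the system, $g$ agrees at the two ends of every move. Moreover, $g=0$ when $R\subseteq\{q_0\}$, and $g=1$ when $q_1\in R$.

Consider three conditions on a working state.
\begin{itemize}
\item[(C1)] If $\gamma_\tau=0$, then $\beta_{\tau'}=1$ for some $\tau'$ with $c(\tau')=c(\tau)$.
\item[(C2)] At most one $\alpha$ bit is $1$, and $\beta_\tau\leqslant\alpha_\tau$ for all $\tau$.
\item[(C3)] If $\alpha_\tau=1$, the non-register bits of $\mathrm{Zero}(\tau)$ are $0$. If $\beta_\tau=1$, the non-register bits of $\mathrm{One}(\tau)$ are $1$.
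\end{itemize}
Call the state \emph{legal} if all three hold. None of the conditions involves a register bit.

Permitted flips between working states preserve (C1). Indeed, $\beta_\tau$ flips only when all the $\gamma$ bits of $c(\tau)$ are $1$. The bit $\gamma_\tau$ flips only when $\beta_\tau=1$ or an earlier $\gamma$ bit of $c(\tau)$ is $0$.

These flips also preserve legality. For $\alpha_\tau$ and $\beta_\tau$ this is read directly from their guards. When a non-register data bit $c$ flips, $\gamma^c=0$. By (C1) and (C2), the only move with $\alpha_\tau=1$ then has $\beta_\tau=1$ and $c(\tau)=c$, so (C3) places no condition on $c$. As permitted flips are reversible, they also preserve the failure of (C1) and the failure of legality.

For a legal state $\omega$, let $\lambda(\omega)$ be its data, with $\mathrm{Zero}(\tau)$ overwritten by $0$ if $\alpha_\tau=1$, and $\mathrm{One}(\tau)$ overwritten by $1$ if $\beta_\tau=1$. By (C3), this alters only register bits. On the working states define
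\[
F(\omega,\cdot)=\begin{cases}
g(\lambda(\omega))&\text{if $\omega$ is legal},\\
0&\text{if (C1) fails},\\
1&\text{otherwise}.
\end{cases}
\]
Set $F=b$ on the states with $\lo_0=\hi_0=b$, so that (F1) holds. On the states with $\lo_0=1$ and $\hi_0=0$, set $F(\omega,\cdot)=1-\widetilde F(\mathbf1-\omega,\cdot)$, where $\widetilde F$ is the same construction for the exchanged environment. Complementing the state exchanges $b$ and $1-b$ in (F2)--(F4). It therefore suffices to verify these conditions at the working states.

We begin with (F2). A permitted flip between working states that are not legal preserves the constant value of $F$. At a legal state, a permitted flip of an $\alpha$, $\beta$ or $\gamma$ bit leaves $\lambda(\omega)$ unchanged. A permitted flip of a non-register data bit takes $\lambda(\omega)$ from one end of a move to the other. If the flip of $\hi_0$ is permitted, then all $\alpha$ and $\beta$ bits are $0$ and $R\subseteq\{q_0\}$. The state is then legal or violates (C1), and $F=0$ in both cases. If the flip of $\lo_0$ is permitted, then (C1) holds and $q_1\in R$, so $F=1$. These values agree with the values after the flip.

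At a state that is not legal, $F$ is a constant that does not depend on the register bits, so (F3) and (F4) hold. At a legal state, $\omega$ and $\lambda(\omega)$ have the same flags, and flipping $s$ changes at most the bit $s$ of $\lambda(\omega)$. Suppose that $N(s)\equiv b$. Then either $\pi=(s,b)$, where (F3) follows from $\E_s^b\E_s^b=\E_s^b$, or $g$ does not depend on $K$. A constant guard $N(*)$ means that $\hi_*=0$, and then $g$ does not depend on $K$. If also $N(s)\equiv0$, then $g$ is $\E_s^0f_R$ or a constant. This proves (F4), and Lemma \ref{lm2} gives the counterexample. \qed

\medskip
To prove Theorem \ref{thm2}, we use each pair of coordinates as a stack. For $b=0,1$ put
\[
T_b=\E_2^b\E_1^{1-b},\qquad T_b'=\E_4^b\E_3^{1-b}.
\]
Let $\Phi_n$ be the space of real functions of an infinite binary sequence $u$ that depend only on its first $n$ entries. Define $(\Delta_b\phi)(u)=\phi(bu)$ on this space.

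\begin{lem}\label{lm3}
For every $n$ there are positive laws $\mu^0,\mu^1$ for $(z_1,z_2)$ on a finite product set, and a linear map $\iota$ from $\Phi_n$ to functions of $z_1$, such that $\iota1=1$ and $T_b\iota=\iota\Delta_b$ for $b=0,1$.
\end{lem}

\noindent{\it Proof:} For $I\subseteq\{1,\ldots,n\}$ let $e_I(u)=8^{-\max I}\prod_{i\in I}(-1)^{u_i}$, where $\max\emptyset=0$. These functions form a basis of $\Phi_n$. For $I\neq\emptyset$,
\[
\Delta_be_I=\tfrac18\theta_{b,I}\,e_{I'},\qquad I'=\{i-1:i\in I,\ i>1\},
\]
where $\theta_{b,I}=(-1)^b$ if $1\in I$, and $\theta_{b,I}=1$ otherwise.

Let $z_1=\xi$ and $z_2=(\sigma^0,\sigma^1)$, where $\xi$, $\sigma^0$ and $\sigma^1$ are vectors of signs indexed by the non-empty sets $I$. Use the conventions $\xi_\emptyset=1$ and $\sigma^b_\emptyset=1/2$. Under $\mu^b$, draw $\xi$ uniformly. Given $\xi$, draw the $\sigma_I^b$ independently with means $\xi_I/2$. Given both, draw the $\sigma_I^{1-b}$ independently with means $\theta_{b,I}\sigma_{I'}^b/2$. This law is strictly positive.

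Under $\mu^{1-b}$, the vectors $\xi$ and $\sigma^b$ are independent given $\sigma^{1-b}$. Bayes' rule gives $\E_1^{1-b}\xi_I=\sigma_I^{1-b}/2$. Under $\mu^b$ we have $\E_2^b\sigma_I^{1-b}=\theta_{b,I}\xi_{I'}/4$. Hence $T_b\xi_I=\theta_{b,I}\xi_{I'}/8$, and $\iota e_I=\xi_I$ has the required properties. \qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}:} Add an end marker $\#$ to the tape alphabet. After adding unused tape symbols, we may identify the resulting alphabet with the set of all binary words of a fixed length. A configuration is a triple $(q,u,v)$. The word $u$ lists the cells to the left of the head, nearest first, and $v$ lists the cells from the head to the right. Each consists of tape symbols followed by one $\#$.

A rule $(q,u,v)\to(q',u',v')$ changes the state and replaces the prefixes $u,v$ by $u',v'$. Write $\varepsilon$ for the empty word and $\square$ for the blank. If the machine in state $q$ reads $a$, writes $a'$ and enters $q'$, we use the rules
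\begin{align*}
&(q,\varepsilon,a)\to(q',a',\varepsilon)&&\text{for a move to the right},\\
&(q,c,a)\to(q',\varepsilon,ca'),\quad(q,\#,a)\to(q',\#,\square a')&&\text{for a move to the left},
\end{align*}
where $c$ ranges over the tape symbols. For each non-halting state we add the rule $(q,\varepsilon,\#)\to(q,\varepsilon,\square\#)$. Exactly one rule applies to each non-halting configuration, and no rule decreases the total length. Finally, let $q_1$ be the accepting state, let $q_{\rm in}$ be the initial state, and add a new state $q_0$ with the rule $(q_0,\varepsilon,\varepsilon)\to(q_{\rm in},\#,\#)$.

For a binary word $u=u_1\cdots u_k$ put $T_u=T_{u_k}\cdots T_{u_1}$, and define $T_u'$ in the same way. With each rule associate the equation
\begin{equation}\label{rule}
T_uT_v'f_q=T_{u'}T_{v'}'f_{q'}.
\end{equation}
Introduce a new unknown for each intermediate result, and use the same unknown for the final results on the two sides. For the rule of $q_0$, this common unknown is $f_{q_0}$. The equations (\ref{rule}) then become a system of the form (\ref{eq}). We take its diagram from Theorem \ref{thm1}.

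Suppose that the machine accepts, and take two indistinguishable countable models with the solution in Theorem \ref{thm1} i). We have $T_{u\bar u}=T_{\bar u}T_u$, and the operators $T$ commute with the operators $T'$. By (\ref{rule}), the function $T_uT_v'f_q$ is therefore the same at all the configurations of the run, and it equals $f_{q_0}$. At the accepting configuration $(q_1,u,v)$ this gives
\[
P(y\mid\doo(x))=P'(y\mid\doo(x))\,T_uT_v'\kappa\quad\text{for all }y.
\]
Summing over $y$ shows that $T_uT_v'\kappa=1$. This proves i).

Suppose that the machine rejects. Let $\mathcal C$ be the set of configurations whose run ends in the same rejecting configuration as the run from $(q_{\rm in},\#,\#)$. It is finite, because lengths never decrease. For infinite sequences $u,v$, put $\phi_{q_0}(u,v)=0$. For a machine state $q$, put $\phi_q(u,v)=0$ if cutting each sequence after its first $\#$ gives a configuration in $\mathcal C$. Put $\phi_q(u,v)=1$ in all other cases, including those in which a marker is absent. Then $\phi_{q_1}=1$, and all these functions belong to $\Phi_n\otimes\Phi_n$ for some $n$.

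For every rule and all infinite $\bar u,\bar v$, we have
\[
\phi_q(u\bar u,v\bar v)=\phi_{q'}(u'\bar u,v'\bar v).
\]
For the rule of $q_0$, both sides are $0$. For the other rules, either a marker is absent on both sides, or the cut configuration on the right is the successor of the one on the left. In the latter case both or neither belong to $\mathcal C$. Use the laws of Lemma \ref{lm3} for each pair of coordinates. The functions $f_q=(\iota\otimes\iota)\phi_q$ then satisfy (\ref{rule}), with $f_{q_0}=0$ and $f_{q_1}=1$. Theorem \ref{thm1} ii) proves ii).

No decidable set contains all the accepting machines and none of the rejecting ones \cite{rogers}. Undecidability follows from i) and ii).

It remains to prove $\Pi_1^0$-completeness over the finite models. For given sizes of all state spaces, the existence of a counterexample is a first-order statement over the real field, so it is decidable \cite{tarski}. Searching over the sizes shows that non-recoverability is recursively enumerable. Given a machine $\mathcal M$, use the recursion theorem \cite{rogers} to compute a machine $\mathcal M^*$ that runs two processes in parallel. The first simulates $\mathcal M$ and rejects if $\mathcal M$ halts. The second searches for a finite counterexample for the diagram of $\mathcal M^*$ itself, and accepts if it finds one. By i), $\mathcal M^*$ cannot accept. If $\mathcal M$ halts, then $\mathcal M^*$ rejects, and a finite counterexample exists by ii). If $\mathcal M$ does not halt, the search runs forever without success, so none exists. Thus the effect is recoverable over the finite models exactly when $\mathcal M$ does not halt. \qed

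\medskip
\noindent{\it Proof of Corollary \ref{cor1}:} A $\Pi_1^0$-complete set is not recursively enumerable, which gives the first claim in i). A computable bound on the state spaces would give a decision procedure by \cite{tarski}, which proves the second.

Under $\doo(m,\ell)$ all the parents of $Y$ are fixed. The only hidden variable acting on $Y$ is shared with $A_0$, which is not an ancestor of $S$. Hence $P(y\mid\doo(x),S=1)=P(y\mid\doo(x))$ in every model of our diagrams, and the reduction applies to ii).

For iii), supply the law of $A\cup M\cup L$. Additional data cannot destroy recoverability, and the two models of Lemma \ref{lm2} agree on this law and on $P(S=1)$. In both ii) and iii), the existence of a finite counterexample is still recursively enumerable, so the proof of $\Pi_1^0$-completeness is unchanged. \qed

\begin{thebibliography}{99}

\bibitem{abouei} Abouei, A. M., Mokhtarian, E., Kiyavash, N., and Grossglauser, M. (2024). Causal effect identification in a sub-population with latent variables. In {\em Advances in Neural Information Processing Systems}. arXiv:2405.14547.

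\bibitem{bt} Bareinboim, E. and Tian, J. (2015). Recovering causal effects from selection bias. In {\em Proceedings of the AAAI Conference on Artificial Intelligence}.

\bibitem{btp} Bareinboim, E., Tian, J., and Pearl, J. (2014). Recovering from selection bias in causal and statistical inference. In {\em Proceedings of the AAAI Conference on Artificial Intelligence}.

\bibitem{chen} Chen, L. and Mooij, J. M. (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.

\bibitem{ctb} Correa, J. D., Tian, J., and Bareinboim, E. (2019). Identification of causal effects in the presence of selection bias. In {\em Proceedings of the AAAI Conference on Artificial Intelligence}.

\bibitem{evans} Evans, R. J. (2018). Margins of discrete Bayesian networks. {\em The Annals of Statistics}, 46:2623--2656.

\bibitem{ed} Evans, R. J. and Didelez, V. (2015). Recovering from selection bias using marginal structure in discrete models. In {\em UAI Workshop on Advances in Causal Inference}.

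\bibitem{gurevich} Gurevich, Y. (1966). The word problem for certain classes of semigroups. {\em Algebra i Logika}, 5(5):25--35.

\bibitem{huang} Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. In {\em Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence}, pages 217--224.

\bibitem{kivva} Kivva, Y., Novik, A., and Kiyavash, N. (2026). On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916.

\bibitem{kuhne} K\"uhne, L. and Yashfe, G. (2022). On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

\bibitem{li} Li, C. T. (2023). Undecidability of network coding, conditional information inequalities, and conditional independence implication. {\em IEEE Transactions on Information Theory}, 69:3493--3510.

\bibitem{mihailova} Mihailova, K. A. (1958). The occurrence problem for direct products of groups. {\em Doklady Akademii Nauk SSSR}, 119:1103--1105.

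\bibitem{pearl} Pearl, J. (1995). Causal diagrams for empirical research. {\em Biometrika}, 82:669--688.

\bibitem{post} Post, E. L. (1947). Recursive unsolvability of a problem of Thue. {\em The Journal of Symbolic Logic}, 12:1--11.

\bibitem{rogers} Rogers, H. (1967). {\em Theory of Recursive Functions and Effective Computability}. McGraw-Hill.

\bibitem{shpitser} Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. In {\em Proceedings of the 21st National Conference on Artificial Intelligence}.

\bibitem{tarski} Tarski, A. (1951). {\em A Decision Method for Elementary Algebra and Geometry}. University of California Press.

\bibitem{tian} Tian, J. and Pearl, J. (2002). A general identification condition for causal effects. In {\em Proceedings of the 18th National Conference on Artificial Intelligence}.

\bibitem{tikka} Tikka, S., Hyttinen, A., and Karvanen, J. (2021). Causal effect identification from multiple incomplete data sources: A general search-based approach. {\em Journal of Statistical Software}, 99(5).

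\end{thebibliography}

\end{document}
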